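# The price of hindsight: sharp differential privacy bounds on the optimal membership advantage of a trained model

Claude

*Autonomous unpublished manuscript*

## Abstract

The MACE framework of Xu et al. (2022) scores a trained model by its optimal membership advantage. A query sorts $N$ records into $k$ cells, and the Bayes optimal adversary labels each cell in the way that best fits the actual training set. Because this adversary is chosen in hindsight, the usual bound $\tanh(\varepsilon/2)$ for $\varepsilon$-differentially private training does not apply to it. We determine what replaces that bound. First, for a balanced prior, we find the worst-case expected advantage up to an error $o(k/N)$ as $k\to\infty$, uniformly in $N\ge k$. It never exceeds $\tanh(\varepsilon/2)+c_0k/(\varepsilon N)$, and the constant $c_0=0.589\ldots$ is optimal. A union bound gives a correction of order $\sqrt{k/N}$. Second, randomized response, which is the worst case for ordinary adversaries, ceases to be the worst case when $\varepsilon<\ln3$. Third, choosing the best of any $H$ adversaries in hindsight shifts the usual confidence bound by only $2\ln H/(\varepsilon N)$. Fourth, we find the order of the correction for every trade-off function, prior and cost threshold. Under Gaussian differential privacy it is $(k/N)^{2/3}$.

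## 1 Introduction

Differential privacy (DP) limits membership inference (Yeom et al., 2018). With a balanced prior, an adversary that sees only the output of an $\varepsilon$-DP algorithm has expected advantage at most $\tanh(\varepsilon/2)$ (Kairouz et al., 2015). Steinke et al. (2023) proved a version for a single training run: the number of correct guesses is dominated by a binomial, and randomized response is the worst case. Later work treats $f$-DP (Mahloujifar et al., 2024) and the limits of such audits (Keinan et al., 2025). These bounds concern guesses made without the membership labels.

Xu et al. (2022) measure something else. They fix the training set and the model, and then maximize the advantage over all adversaries that use a given query. The maximizer therefore depends on the labels. Their Theorem 1(4) asserts that the bound $\tanh(\varepsilon/2)$ still holds, but for a fixed training set and model it does not (Section 2.4). Dorseuil et al. (2026) document a related selection bias in published audits, which they correct with union bounds, uniform confidence bands and sample splitting.

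The following situation shows what is missing. *A hospital receives a generator that is claimed to be $1$-DP. It sorts the discriminator scores of 10,000 candidate records into 100 bins and obtains an optimal advantage of 0.52, above $\tanh(1/2)=0.462$. It wants to know: i) could a correct implementation produce this number? ii) how many bins can it afford? iii) how many patients can appear to be at high individual risk under a correct implementation?*

We call the worst-case excess over the ordinary DP bound the *price of hindsight*. We prove the following.

- We compute the price under pure DP and a balanced prior, with its exact leading constant (Theorems 1 and 2). For $\varepsilon<\ln 3$, the extremal algorithm groups records that mostly share a label, while hiding which label they share. No local algorithm attains its constant.
- We give a finite-sample test of a DP claim that fits and evaluates the adversary on the same records. We also bound the expected number of records with high individual risk, independently of $N$ (Theorem 1).
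- We extend the linear correction to any finite family of adversaries and to approximate DP (Theorem 3).
- For general privacy guarantees and cost-sensitive metrics, we prove upper and lower bounds that match up to constants (Theorem 4).

## 2 Background

This section defines the experiment and the privacy notions, and then explains what earlier bounds give.

### 2.1 Notation

- The records $z_1,\dots,z_N$ form a fixed, public pool. The label $m_i$ is $1$ if $z_i$ is in the training set $S$ and $-1$ otherwise. We put $b_i=(1+m_i)/2$.
- For a set $C$ of indices, $\sigma(C)=\sum_{i\in C}m_i$. For a vector $x$ of signs, $\sigma(x)$ is the sum of its entries.
- For $\varepsilon>0$, we put $q=1/(1+e^{\varepsilon})$ and $\tau=1-2q=\tanh(\varepsilon/2)$.
- $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 2.2 The attack experiment

We select the training set by independent inclusion, as in Steinke et al. (2023).

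**Experiment 1.** Fix a prior $p\in(0,1)$ and an integer $k\le N$.

1. Put each record in $S$ independently with probability $p$.
2. Run the training algorithm on $S$ to obtain a model $\theta$.
3. Evaluate a query $Q_\theta$, with at most $k$ values, on the pool. Its nonempty level sets $C_j$ are the *cells*, and $s_j=|C_j|$.

The query, including its bin boundaries, depends on $S$ only through $\theta$. Any further randomness, such as that of synthetic samples, is counted as part of $\theta$.

Take the data distribution to be uniform on the pool, and use the realized prior $|S|/N$. The optimal membership advantage and individual privacy risk of Xu et al. then become

$$
\mathrm{Adv}=\frac1N\sum_j|\sigma(C_j)|,\qquad \mathrm{AdvI}(z_i)=\frac{|\sigma(C_j)|}{s_j}\quad(i\in C_j).
$$

The first quantity is also their estimator $W_N$ evaluated on the whole pool.

### 2.3 Differential privacy

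Neighboring training sets differ by adding or removing one record. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $\varepsilon$-DP, or pure, if $\delta=0$.

More generally, call it *$(P_0,P_1)$-private* if, for each neighboring pair, some Markov kernel maps $P_0$ and $P_1$ to the output laws without and with the record. This covers $(\varepsilon,\delta)$-DP (Lemma 4) and $f$-DP (Dong et al., 2022). The pair $N(0,1),N(\mu,1)$ gives $\mu$-Gaussian DP.

A *local* $\varepsilon$-DP algorithm post-processes independent $\varepsilon$-DP reports of the individual labels. Randomized response reports each label correctly with probability $1-q$.

### 2.4 Limitations of existing bounds

Suppose the algorithm ignores its input, so that it is $0$-DP, and the query gives each record its own value. Then $\mathrm{Adv}=1$ and every individual risk is $1$, whatever prior is used. Theorem 1(4) of Xu et al. would give $0$ for a balanced prior. The likelihood-ratio inequality in its proof holds after averaging over training sets and models, but not for a single one.

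There are two known ways to get a valid bound. A union bound over the $2^k$ labelings of the cells, applied to Steinke et al. (2023), gives $\tau+O(\sqrt{k/N})$. The histogram audit of Koskela and Mohammadi (2024), which uses independent samples, has a correction of the same order.

Alternatively, one can compose DP with $k$ bits of description length (Dwork et al., 2015; Rogers et al., 2016; Steinke and Zakynthinou, 2020). This gives $O(\sqrt{\varepsilon^2+k/N})$. That is the right order of magnitude for small $\varepsilon$, but at fixed $\varepsilon$ these bounds do not tend to $\tau$ as $k/N\to0$. Neither method determines the price of hindsight.

## 3 The Worst Case under Pure Differential Privacy

Throughout this section $p=1/2$ and $\varepsilon>0$. We first describe the worst case for one cell, then bound the whole advantage, and finally show that the bound is attained.

### 3.1 A single cell

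**Definition 1.** Let $V_s=|\sigma(x)|$, where $x\in\{-1,1\}^s$ has probability proportional to $e^{\varepsilon|\sigma(x)|/2}$. Let $F_s(\varepsilon)$ be the probability that the majority of $s$ independent votes is correct, when each is correct with probability $1-q$ and ties are broken by a fair coin. The *gain* of a cell of size $s$ and the largest gain are

$$
g_s=\frac{2F_s'(\varepsilon)}{F_s(\varepsilon)},\qquad c(\varepsilon)=\max_{s\ge1}g_s .
$$

**Lemma 1.**

1. $\mathbb EV_s=s\tau+g_s$, and $\mathbb Ee^{\lambda(V_s-\mathbb EV_s)}\le e^{\lambda^2s/2}$ for $\lambda\ge0$.
2. For $r\ge0$,
$$g_{2r+2}=g_{2r+1}=\frac{2(2r+1)\binom{2r}{r}\big(q(1-q)\big)^{r+1}}{F_{2r+1}(\varepsilon)}.$$
In particular $g_s\to0$, so the maximum defining $c(\varepsilon)$ exists.
3. Let $c_0=2\max_{u>0}u\phi(u)/\Phi(u)=0.589\ldots$. Then $c(\varepsilon)\le c_0/\varepsilon$, and $\varepsilon c(\varepsilon)\to c_0$ as $\varepsilon\to0$.
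4. $c(\varepsilon)=g_1=1-\tau$ if and only if $\varepsilon\ge\ln3$.

*Proof.* Appendix A.1.

### 3.2 Bounds at the population and individual levels

**Theorem 1.** Let the training algorithm be $\varepsilon$-DP. Conditionally on almost every $\theta$, the following hold.

1. $N\cdot\mathrm{Adv}$ is stochastically dominated by $\sum_jV_{s_j}$, with independent summands.
2. The expectation of $\mathrm{Adv}$ is at most $\tau+\frac1N\sum_jg_{s_j}\le\tau+c(\varepsilon)k/N$. For every $u>0$,
$$\mathbb P\Big(\mathrm{Adv}\ge\tau+\frac{c(\varepsilon)k}{N}+u\ \Big|\ \theta\Big)\le e^{-Nu^2/2}.$$
3. For every $u>0$, the expected number of records with $\mathrm{AdvI}\ge\tau+u$ is at most $1.5\,k/u^2$.

*Proof.* Appendix A.2.

Part 1 gives a valid p-value for the hypothesis of $\varepsilon$-DP, computed from the observed cell sizes by convolution. No records need to be held out.

### 3.3 The extremal algorithm

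Let $A_\varepsilon(N,k)$ be the supremum of $\mathbb E\,\mathrm{Adv}$ over all $\varepsilon$-DP algorithms and all queries with at most $k$ values. For $0<\kappa\le1$ define

$$
\Psi_\varepsilon(\kappa)=\max\Big\{\sum_{s\text{ odd}}g_sx_s\ :\ x_s\ge0,\ \sum_sx_s\le\kappa,\ \sum_ssx_s\le1\Big\}.
$$

Here $Nx_s$ stands for the number of cells of size $s$. If $s^*$ is the smallest maximizer of $g_s$, then $\Psi_\varepsilon(\kappa)=c(\varepsilon)\kappa$ for $\kappa\le1/s^*$.

**Theorem 2.**

1. For each $\varepsilon>0$ there is a sequence $\rho_k\to0$ such that, for all $2\le k\le N$,
$$\tau+\Psi_\varepsilon(k/N)-\rho_k\frac kN\ \le\ A_\varepsilon(N,k)\ \le\ \tau+\Psi_\varepsilon(k/N).$$
2. If $\varepsilon\ge\ln3$, then $\Psi_\varepsilon(\kappa)=(1-\tau)\kappa$, and randomized response attains the upper bound to within $2/N$.
3. If $\varepsilon<\ln3$, there is $c'<c(\varepsilon)$ such that every local $\varepsilon$-DP algorithm has $\mathbb E\,\mathrm{Adv}\le\tau+c'k/N$ for all $N$ and $k$.

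*Proof.* Appendix A.3.

Since $\Psi_\varepsilon(\kappa)\ge g_1\kappa$, part 1 determines the price of hindsight up to a factor $1+o(1)$. With Lemma 1, it shows that $c_0$ is the smallest constant for which

$$\mathbb E\,\mathrm{Adv}\le\tanh(\varepsilon/2)+\frac{c_0\,k}{\varepsilon N}$$

always holds.

The lower bound starts from the exponential mechanism (McSherry and Talwar, 2007) over partitions of the pool. Its standard analysis loses a factor of two in $\varepsilon$ through the normalizing constant, which would destroy even the term $\tau$. We avoid this loss by capping the weights on unbalanced training sets. The cap rests on the following inequality.

**Lemma 2.** Let $s$ be odd. For all $\varepsilon>0$ and $\rho\in[0,1]$,

$$
\min_{a\in\mathbb R}\ \mathbb E_{X\sim\mathrm{Bin}(s,\rho)}\,e^{\varepsilon|X-a|}\ \le\ \mathbb E_{X\sim\mathrm{Bin}(s,1/2)}\,e^{\varepsilon|X-s/2|}.
$$

*Proof.* Appendix A.4.

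## 4 Other Adversaries and Other Privacy Guarantees

### 4.1 For the accuracy-based metric

An auditor may compare several queries, tune a threshold, or fit a classifier to the labels. The next theorem covers these choices, provided that each adversary makes a guess for every record.

**Theorem 3.** Let $p=1/2$ and let the training algorithm be $(\varepsilon,\delta)$-DP with $\varepsilon>0$. Let $a^1,\dots,a^H\in\{-1,1\}^N$ be functions of $\theta$. For every $u>0$,

$$
\mathbb P\Big(\max_{l\le H}\frac{\langle a^l,m\rangle}{N}\ge\tau+\frac{2\ln H}{\varepsilon N}+u\Big)\le e^{-Nu^2/2}+N\delta .
$$

*Proof.* Appendix A.5.

For a class of VC dimension $d\le N$ determined by $\theta$, Sauer's lemma gives $\ln H\le d\ln(eN/d)$. The correction is negligible relative to the sampling error whenever $\ln H=o(\varepsilon\sqrt N)$.

### 4.2 For the generalized metrics

Now let $p$ be arbitrary. For a threshold $t\in(0,1)$ define

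$$
\mathrm{Adv}^t=\frac2N\sum_j\Big|\sum_{i\in C_j}(b_i-t)\Big| ,
$$

so that $\mathrm{Adv}^{1/2}=\mathrm{Adv}$. This covers the cost-sensitive metrics in Lemma 2 of Xu et al. Indeed, consider $a_{11}\mathrm{TP}+a_{10}\mathrm{FP}+a_{01}\mathrm{FN}+a_{00}\mathrm{TN}$ with $a_{11}>a_{01}$ and $a_{00}>a_{10}$. Given $|S|$, its optimal value is an increasing affine function of $\mathrm{Adv}^t$, where $t=(a_{00}-a_{10})/(a_{11}-a_{10}-a_{01}+a_{00})$.

**Definition 2.** Draw $b\sim\mathrm{Bernoulli}(p)$ and $Y\sim P_b$. Put $\eta=\mathbb P(b=1\mid Y)$ and $R=|\eta-t|$. For $0<\kappa\le1$ define

$$h(\kappa)=\min\{h>0:\ h^2\,\mathbb P(R\le h)\ge\kappa\}.$$

Let $\mathrm{Price}(N,k)=\sup\mathbb E\,\mathrm{Adv}^t-2\,\mathbb ER$, where the supremum is over $(P_0,P_1)$-private algorithms and queries with at most $k$ values.

The baseline $2\,\mathbb ER$ is the worst-case expected score of an adversary that does not see the labels. For $t=1/2$, the variable $2R$ is the individual privacy risk of the pair $(P_0,P_1)$.

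**Theorem 4.**

1. For every $(P_0,P_1)$-private algorithm and every $h>0$,
$$\mathbb E\,\mathrm{Adv}^t\le2\,\mathbb ER+\frac1h\Big(\mathbb E(h-R)_+^2+\frac{k\ln2}{2N}\Big).$$
2. Let $3\le k\le N$, $\kappa=k/N$ and $\Delta=\mathbb E|b-t|-\mathbb ER$. Then
$$\frac{t(1-t)\Delta}{552}\cdot\frac{\kappa}{h(\kappa)}\ \le\ \mathrm{Price}(N,k)\ \le\ 1.35\,\frac{\kappa}{h(\kappa)}.$$
Moreover, $\Delta>0$ unless $P_0$ and $P_1$ are mutually singular.

*Proof.* Appendix A.6.

**Corollary 1.** Fix $p$, $t$ and the privacy parameters, and let $3\le k\le N$. Put $\eta_\pm=pe^{\pm\varepsilon}/(1-p+pe^{\pm\varepsilon})$.

| Guarantee | Threshold | $\mathrm{Price}(N,k)$ |
|---|---|---|
| $(\varepsilon,\delta)$-DP, $\delta<1$ | $t\notin\{\eta_-,\eta_+\}$ | $\Theta(k/N)$ |
| $\mu$-Gaussian DP, $\mu>0$ | any $t$ | $\Theta((k/N)^{2/3})$ |
| $(\varepsilon,\delta)$-DP, $\delta<1$ | $t\in\{\eta_-,\eta_+\}$ | $\Theta((k/N)^{1/2})$ |

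For $(\varepsilon,\delta)$-DP with $\varepsilon>0$ and $p=1/2$, we also have $\mathbb E\,\mathrm{Adv}\le\delta+(1-\delta)\tau+k\ln2/(\tau N)$.

*Proof.* Appendix A.7.

These exponents are familiar from classification under margin conditions (Mammen and Tsybakov, 1999; Massart and Nédélec, 2006), and the definition of $h(\kappa)$ follows that literature. Here the trained model need not satisfy any margin condition. The margin belongs to the privacy guarantee.

## 5 Numerical Illustration

The table evaluates Lemma 1 and Theorem 1 for $N=10{,}000$ and $k=100$, the number of bins that Xu et al. use for scalar queries. The last two columns are thresholds above which $\varepsilon$-DP is rejected at level $0.05$. Both use tails of Hoeffding form, so the union-bound threshold is $\tau+\sqrt{2(k\ln2+\ln20)/N}$.

| $\varepsilon$ | $\tau$ | $s^*$ | $c(\varepsilon)$ | Theorem 1 | Union bound |
|---|---|---|---|---|---|
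| 0.5 | 0.245 | 11 | 1.166 | 0.281 | 0.365 |
| 1 | 0.462 | 3 | 0.564 | 0.492 | 0.582 |
| 2 | 0.762 | 1 | 0.238 | 0.788 | 0.882 |

## 6 Conclusion and Remarks

Differential privacy does control the optimal membership advantage of one trained model, once the number of query values is taken into account. If the hospital of the introduction selected its training set by fair coins, its questions have these answers.

- Under $1$-DP, an advantage of at least 0.52 has probability below $10^{-5}$. The union-bound threshold would not have rejected the claim.
- It can use on the order of $\varepsilon\sqrt N$ bins before the correction exceeds the sampling error. The correction still vanishes when $k=o(\varepsilon N)$.
- In expectation, at most $1.5k/u^2$ patients have individual risk at least $\tau+u$, however large the pool is.

Our exact constants are limited to pure DP with a balanced prior. Theorem 4 gives only the order of the price, and only in expectation. All results assume independent inclusion. Exact constants for Gaussian DP and for training sets of fixed size remain open.

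## A Detailed Proofs

### A.1 Proof of Lemma 1

The law of $s$ independent votes, with $+1$ denoting a correct vote, is $e^{\varepsilon\sigma(x)/2}/(2\cosh(\varepsilon/2))^s$. The symmetry $x\mapsto-x$ therefore gives

$$
Z_s(\varepsilon):=2^{-s}\sum_xe^{\varepsilon|\sigma(x)|/2}=2\cosh^s(\varepsilon/2)\,F_s(\varepsilon).\tag{1}
$$

Discarding a random vote from an even number of votes preserves a strict majority and breaks a tie fairly. Hence $F_{2r+2}=F_{2r+1}$.

A standard logistic variable is at most $\varepsilon$ with probability $1-q$. So $F_{2r+1}$ is the distribution function of the median of $2r+1$ independent logistic variables, and

$$
F_{2r+1}'(x)=(2r+1)\binom{2r}{r}\big(2\cosh(x/2)\big)^{-2r-2}.\tag{2}
$$

**Part 1.** By (1), $\mathbb EV_s=2(\ln Z_s)'(\varepsilon)=s\tau+g_s$. The density (2) is log-concave, so $F_s$ is log-concave. Since also $(\ln\cosh)''\le1$,

$$
\ln\mathbb Ee^{\lambda V_s}=\ln\frac{Z_s(\varepsilon+2\lambda)}{Z_s(\varepsilon)}\le s\Big(\tau\lambda+\frac{\lambda^2}2\Big)+\lambda g_s .
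$$

**Part 2.** The formula is (2), since $q(1-q)=(2\cosh(\varepsilon/2))^{-2}$. The limit follows from $4q(1-q)<1$ and $F_s\ge1/2$.

**Part 3.** The density (2) is a mixture of centered normal densities (Barndorff-Nielsen et al., 1982). To see this, use

$$\cosh(x/2)=\prod_{j\ge1}\Big(1+\frac{x^2}{(2j-1)^2\pi^2}\Big)$$

and $(1+y)^{-1}=\mathbb Ee^{-yE}$ for a standard exponential $E$. These express (2) as a constant times $\mathbb Ee^{-x^2T}$, where $T$ is a finite positive random variable.

Thus $F_s(x)=\mathbb E\,\Phi(x\Xi)$ for some positive random variable $\Xi$. It follows that

$$2\varepsilon F_s'(\varepsilon)=\mathbb E[2\varepsilon\Xi\,\phi(\varepsilon\Xi)]\le c_0F_s(\varepsilon).$$

For the converse, fix $u>0$. As $\varepsilon\to0$, choose odd $s$ with $\varepsilon\sqrt s/2\to u$. The central limit theorem gives $F_s(\varepsilon)\to\Phi(u)$, and Stirling's formula in (2) gives $\varepsilon F_s'(\varepsilon)\to u\phi(u)$. Now maximize over $u$.

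**Part 4.** We have $g_1=2q$ and $g_3=12q^2/(1+2q)$. So $g_3>g_1$ exactly when $q>1/4$, that is, when $\varepsilon<\ln3$.

Suppose $q\le1/4$ and $r\ge1$. Passing from $r$ to $r+1$ multiplies the numerator in part 2 by $2q(1-q)(2r+3)/(r+1)\le15/16$. It increases the denominator by $\binom{2r+1}{r}(q(1-q))^{r+1}\tau$. Hence $g_1\ge g_3\ge g_5\ge\cdots$. ∎

### A.2 Proof of Theorem 1

As in Jung et al. (2020) and Steinke et al. (2023), we work with the posterior of the labels. Call a law $\nu$ on a cube *$\varepsilon$-smooth* if $\nu(x)\le e^\varepsilon\nu(x')$ whenever $x$ and $x'$ differ in one coordinate. By Bayes' rule, the law of $m$ given $\theta$ is almost surely $\varepsilon$-smooth. Conditioning on coordinates and summing over coordinates both preserve this property.

Let $\nu$ be $\varepsilon$-smooth on $\{-1,1\}^s$. Let $\bar\nu(l)$ be the average of $\nu$ over the level $\{x:|\sigma(x)|=l\}$. Coordinate permutations and the global sign change act transitively on each level. A uniformly random edge between levels $l$ and $l+2$ therefore has endpoints that are uniform in their levels. Averaging over these edges gives

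$$
\bar\nu(l+2)\le e^\varepsilon\bar\nu(l).\tag{3}
$$

The law defining $V_s$ has equality in (3). So the ratio $\nu(|\sigma|=l)/\mathbb P(V_s=l)$ is nonincreasing in $l$, and $V_s$ stochastically dominates $|\sigma|$ under $\nu$.

**Part 1.** Given $\theta$ and the labels in all earlier cells, the labels in $C_j$ have an $\varepsilon$-smooth law. Hence $|\sigma(C_j)|$ is conditionally dominated by $V_{s_j}$. Replace the summands by independent copies of $V_{s_j}$, from the last to the first. No replacement decreases an upper tail probability of the sum.

**Part 2.** Combine part 1 with Lemma 1(1) and the Chernoff bound, using $\sum_js_j=N$.

**Part 3.** By (1), for $v>0$ we have $\mathbb P(V_s\ge v)=\mathbb P(\Sigma_s\ge v)/F_s(\varepsilon)$, where $\Sigma_s$ is a sum of $s$ independent signs of mean $\tau$. By Hoeffding's inequality, a cell of size $s$ contributes at most $2se^{-su^2/2}\le4/(eu^2)<1.5/u^2$ to the expected count. ∎

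### A.3 Proof of Theorem 2

The main step is the construction for cells of one size.

**Lemma 3.** Fix $\varepsilon>0$ and an odd $s$. On $n=sK$ records with independent uniform labels, there is an $\varepsilon$-DP algorithm that outputs a partition into $K$ cells of size $s$ and satisfies

$$\mathbb E\sum_j|\sigma(C_j)|\ge K(s\tau+g_s)-o(K)\qquad(K\to\infty).$$

*Proof.* Fix $0<\gamma<\varepsilon/2$, and put $\varepsilon'=\varepsilon-2\gamma$ and $Z=Z_s(\varepsilon')$. For an ordered partition $\pi$ into cells of size $s$, let $X_j$ be the number of members in cell $j$. Let $T=\sum_jX_j$, and define

$$
G=\sum_j|X_j-s/2|,\qquad G_*=\min_{a\in\mathbb R}\sum_j|X_j-a| .
$$

Changing one label changes each of $T$, $G$ and $G_*$ by at most $1$.

Let $U$ be the uniform law on these partitions. The normalizer $B(T)=\mathbb E_{\pi\sim U}e^{\varepsilon'G}$ depends on the labels only through $T$. Let $P_m(\pi)=U(\pi)e^{\varepsilon'G}/B(T)$, and put

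$$
\nu(x)=Z^{-1}2^{-s}\binom sxe^{\varepsilon'|x-s/2|},\qquad x=0,\dots,s .
$$

Under $U$, a vector $(x_j)$ with sum $T$ has probability $\prod_j\binom s{x_j}/\binom nT$. So under $P_m$ the $X_j$ are independent draws from $\nu$ conditioned to have sum $T$, and

$$
B(T)=Z^K\,2^n\binom nT^{-1}\,\nu^{\otimes K}\Big(\sum_jX_j=T\Big).\tag{4}
$$

**Step 1: nearly balanced inputs.** Consider any sequence of inputs with $K\to\infty$ and $T=n/2+o(n)$. The law $\nu$ has full support and mean $s/2$. Hence there is a vector with sum $T$ whose empirical distribution tends to $\nu$. To obtain one, round the counts $K\nu(x)$, and then change $o(K)$ entries from $0$ to $1$ or from $s$ to $s-1$.

By Lemma 5, the event in (4) has probability $e^{-o(K)}$, while any fixed deviation of the empirical distribution from $\nu$ has exponentially small probability. This has three consequences.

(a) $B(T)=Z^Ke^{o(K)}$.

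(b) Under $P_m$, the empirical distribution of the $X_j$ tends to $\nu$ in probability. Since $s/2$ is a median of $\nu$, both $G/K$ and $G_*/K$ tend in probability to $\mathbb E_\nu|X-s/2|$.

(c) $B(T+1)/B(T)\to1$. Indeed, turning a uniformly random non-member into a member gives

$$
\frac{B(T+1)}{B(T)}=\mathbb E_{P_m}\sum_j\frac{s-X_j}{n-T}\,e^{\varepsilon'(|X_j+1-s/2|-|X_j-s/2|)} .
$$

By (b) and the identity $(s-x)\binom sx=(x+1)\binom s{x+1}$, this tends to $\frac2s\sum_{x<s}(x+1)\nu(x+1)=1$.

Let $I$ be the set of integers within $\omega n$ of $n/2$. There is $\omega\in(0,1/2)$ such that $\ln B$ is $\gamma$-Lipschitz on $I$ for all large $K$. Otherwise, letting $\omega\to0$ would produce a sequence contradicting (c). Fix this $\omega$, and let $\bar T$ be the point of $I$ nearest to $T$.

**Step 2: capping the weights.** Define

$$
w(\pi,m)=\min\Big\{\frac{e^{\varepsilon'G}}{B(\bar T)},\ \frac{e^{\varepsilon'G_*+\gamma\omega n/2}}{Z^K}\Big\},\qquad W(T)=\mathbb E_{\pi\sim U}\,w(\pi,m).
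$$

Changing one label changes $\ln w$ by at most $\varepsilon'+\gamma$. The total weight $W$ has three properties.

(i) $W(T)\le1$ for $T\in I$, by the first term of the minimum.

(ii) $W(T)\to1$ uniformly for $|T-n/2|\le2n^{2/3}$. Along any sequence of such inputs, (a) and (b) show that the first term is the smaller one with $P_m$-probability tending to $1$.

(iii) $W(T)\le(n+1)e^{\gamma\omega n/2}$ for every $T$. To prove this, put $\rho=T/n$ and take $a$ from Lemma 2 with parameter $\varepsilon'$. Under $U$, the $X_j$ are independent $\mathrm{Bin}(s,\rho)$ variables conditioned to have sum $T$. That event has probability at least $1/(n+1)$, because $T$ is a mode of $\mathrm{Bin}(n,\rho)$. Hence

$$\mathbb E_Ue^{\varepsilon'G_*}\le(n+1)\big(\mathbb E_{\mathrm{Bin}(s,\rho)}e^{\varepsilon'|X-a|}\big)^K\le(n+1)Z^K.$$

**Step 3: the algorithm.** Put $\beta=2\gamma/\varepsilon<1$ and

$$
\Lambda(T)=(1-\beta)\exp\big(-\gamma(|T-n/2|-n^{2/3})_+\big).
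$$

Output $\pi$ with probability $\Lambda(T)w(\pi,m)U(\pi)$. With the remaining probability $1-\Lambda(T)W(T)$, output a failure symbol.

We claim that $\sup_T|\Lambda W-\Lambda|\to0$. For $|T-n/2|\le2n^{2/3}$ this is (ii). For all other $T$ we have $\Lambda\le e^{-\gamma n^{2/3}}$, which together with (i) handles the rest of $I$. Outside $I$, property (iii) gives $\Lambda W\le(n+1)e^{-\gamma\omega n/2+\gamma n^{2/3}}\to0$.

The failure probability is therefore $1-\Lambda+o(1)\ge\beta-o(1)$, so the algorithm is well defined for large $K$. Between neighbors this probability changes by at most $\gamma+o(1)$. Its ratio is thus at most $1+\varepsilon/2+o(1)\le e^\varepsilon$. The log-probability of each partition changes by at most $\varepsilon'+2\gamma=\varepsilon$. Hence the algorithm is $\varepsilon$-DP on all inputs. We replace the failure symbol by a fixed partition, and for small $K$ we always output a fixed partition.

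**Step 4: its value.** With probability tending to $1$, we have $|T-n/2|\le n^{2/3}$. On such inputs, (ii) shows that the probabilities assigned to partitions before the replacement differ from $(1-\beta)P_m$ by total mass $o(1)$. Since $\sum_j|\sigma(C_j)|=2G\le sK$, statement (b) gives

$$
\liminf_{K\to\infty}\frac1K\,\mathbb E\sum_j|\sigma(C_j)|\ge(1-\beta)\,\mathbb E_\nu|2X-s| .
$$

As $\gamma\to0$, the right side tends to $\mathbb EV_s=s\tau+g_s$. Letting $\gamma$ decrease slowly enough with $K$ proves the lemma. ∎

**Part 1 of Theorem 2.** For the upper bound, use Theorem 1(2). Replacing each even $s_j$ by $s_j-1$ leaves its gain unchanged. The resulting numbers of cells of each size, divided by $N$, are feasible for $\Psi_\varepsilon(k/N)$.

For the lower bound, let $\mathcal S=\{1\}\cup\{s\text{ odd}:g_s>g_1\}$. This set is finite by Lemma 1(2). Moving weight from any other size to size $1$ preserves feasibility and does not lower the objective. So there is an optimal solution $(x_s)$ supported on $\mathcal S$.

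Put $K_s=\max\{0,\lfloor Nx_s\rfloor-2\}$. Then $\sum_sK_s\le k-2$ and $\sum_ssK_s\le N$. Apply Lemma 3 independently to fixed disjoint blocks of $sK_s$ records. Apply randomized response to the remaining records, and split them into two cells according to their reports. These two cells contribute at least $\tau$ per record in expectation.

Each label is used in only one part, so the whole algorithm is $\varepsilon$-DP. Since $\mathcal S$ is finite and $K_s\le k$, the errors from Lemma 3 and from rounding total $o(k)$, uniformly in $N$. Thus $N\,\mathbb E\,\mathrm{Adv}\ge N\tau+N\Psi_\varepsilon(k/N)-o(k)$.

**Part 2.** The formula for $\Psi_\varepsilon$ follows from Lemma 1(4). Use $k-2$ fixed singleton cells, and split the other records by their randomized responses. This gives $\mathbb E\,\mathrm{Adv}\ge\tau+(1-\tau)(k-2)/N$.

**Part 3.** Condition on all local reports and on the post-processing randomness. The labels are then independent, with means in $[-\tau,\tau]$. Let $\tilde g_s$ be the maximum of $\mathbb E|\sigma|-s\tau$ over such product laws on $s$ signs. It exists by compactness, and $\tilde g_s\le g_s$ by Appendix A.2.

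Suppose equality holds for some $s\ge2$. Then $|\sigma|$ has the law of $V_s$, so every edge averaged in (3) is tight. The edge from $(-1,1,\dots,1)$ to $(1,\dots,1)$ forces the odds of the first coordinate to be $e^\varepsilon$. Its negative forces them to be $e^{-\varepsilon}$, a contradiction.

So $\tilde g_s<g_s$ for $s\ge2$. Also $\tilde g_1=g_1<c(\varepsilon)$ by Lemma 1(4). Since $g_s\to0$, the positive number $c'=\sup_s\tilde g_s$ is smaller than $c(\varepsilon)$. Summing over the cells proves the claim. ∎

### A.4 Proof of Lemma 2

The right side of the inequality is $Z_s(\varepsilon)\ge1$, so the cases $\rho\in\{0,1\}$ are immediate. Otherwise let $L(x)=1/(1+e^{-x})$ and write $\rho=L(y)$. Let $\mathbb E_\pm$ denote expectation under $\mathrm{Bin}(s,L(y\pm\varepsilon))$.

**Step 1: reduction to order statistics.** The function $a\mapsto\mathbb Ee^{\varepsilon|X-a|}$ is convex and tends to infinity with $|a|$. At a minimizer $a$, zero is a subgradient. Hence there is a function $\psi$, equal to $1$ above $a$ and to $0$ below $a$, with $\psi(a)\in[0,1]$, such that

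$$\mathbb E\,\psi(X)e^{\varepsilon(X-a)}=\mathbb E\,(1-\psi(X))e^{-\varepsilon(X-a)}.$$

The minimum is the sum of these two equal numbers, so it is twice their geometric mean. By exponential tilting it equals $2M^{s/2}\sqrt{\mathbb E_+\psi\cdot\mathbb E_-(1-\psi)}$, where

$$
M=(1-\rho+\rho e^\varepsilon)(1-\rho+\rho e^{-\varepsilon})=1+4\rho(1-\rho)\sinh^2(\varepsilon/2)\le\cosh^2(\varepsilon/2).
$$

The minimum is therefore at most $\cosh^s(\varepsilon/2)(1+\mathbb E_+\psi-\mathbb E_-\psi)$. By (1), it suffices to show that $\mathbb E_+\psi-\mathbb E_-\psi\le2F_s(\varepsilon)-1$.

On $\{0,\dots,s\}$, the function $\psi$ is a convex combination of indicators of $\{x\ge j\}$. Constant indicators contribute zero. For $1\le j\le s$, the contribution is $\mathbb P(y-\varepsilon<Y_j\le y+\varepsilon)$, where $Y_j$ is the $j$th smallest of $s$ independent standard logistic variables. For the median index $j_0=(s+1)/2$, we have $\mathbb P(|Y_{j_0}|\le\varepsilon)=2F_s(\varepsilon)-1$. It remains to show that the median is the most concentrated order statistic.

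**Step 2: comparison with the median.** The density $f_j$ of $Y_j$ is proportional to $L^j(1-L)^{s+1-j}$. Thus $(\ln f_j)'=j-(s+1)L$ is strictly decreasing.

For each $w>0$, there is a unique interval $[x_1,x_2]$ of length $w$ with $f_j(x_1)=f_j(x_2)$. It has the largest probability among intervals of that length. Call the common endpoint value $f_j^*(w)$. Differentiating in $w$ shows that the probability of the interval is $\int_0^wf_j^*$. In particular, $f_j^*$ is a probability density on $(0,\infty)$.

Put $\alpha_1=j-(s+1)L(x_1)>0$ and $\alpha_2=(s+1)L(x_2)-j>0$. Implicit differentiation gives $\alpha_1x_1'=-\alpha_2x_2'$ and $x_2'-x_1'=1$. Hence

$$
-(\ln f_j^*)'(w)=\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}\le\frac{s+1}4\big(L(x_2)-L(x_1)\big)\le\frac{s+1}4\big(L(w/2)-L(-w/2)\big).
$$

The last step uses that $L'$ is symmetric and unimodal. Both inequalities are equalities for $j=j_0$, whose interval is $[-w/2,w/2]$.

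So $f_j^*/f_{j_0}^*$ is nondecreasing. Since both functions are probability densities, $\int_0^wf_j^*\le\int_0^wf_{j_0}^*$. Taking $w=2\varepsilon$ finishes the proof. ∎

### A.5 Proof of Theorem 3

We use a change of measure by Hölder's inequality, a device also used for generalization bounds by Esposito et al. (2021).

**Step 1.** Let $\nu$ be a law on $\{-1,1\}^N$ whose conditional probabilities $\nu(m_i\mid m_{<i})$ all lie in $[q,1-q]$. Fix the vectors $a^l$ and a number $\lambda>0$. Put

$$
\alpha=\frac{\varepsilon+\lambda}{\varepsilon},\quad\alpha'=\frac{\varepsilon+\lambda}{\lambda},\quad D=2\cosh\frac{\varepsilon+\lambda}2,\quad f(m)=\max_le^{\lambda\langle a^l,m\rangle/2}.
$$

Summing over the coordinates from last to first gives

$$\sum_m\nu(m)^\alpha\le\big(q^\alpha+(1-q)^\alpha\big)^N=\frac{D^N}{(2\cosh(\varepsilon/2))^{\alpha N}}.$$

Bounding the maximum by a sum gives $\sum_mf(m)^{\alpha'}\le HD^N$. Since $1/\alpha+1/\alpha'=1$,

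$$
\mathbb E_\nu f\le H^{\lambda/(\varepsilon+\lambda)}\Big(\frac{D}{2\cosh(\varepsilon/2)}\Big)^N\le\exp\Big(\frac{\lambda\ln H}\varepsilon+\frac{N\tau\lambda}2+\frac{N\lambda^2}8\Big).
$$

By Markov's inequality with $\lambda=2u$, the event in the theorem has $\nu$-probability at most $e^{-Nu^2/2}$.

**Step 2.** Fix $i$ and $m_{<i}$. Let $p_\pm$ be the densities of $\theta$ given $m_{<i}$ and $m_i=\pm1$, with respect to a common measure. They are mixtures of neighboring output laws with the same weights, so they satisfy the $(\varepsilon,\delta)$ inequalities. By Lemma 4, $p_\pm\ge(1-\delta)p'_\pm$ for probability densities $p'_\pm$ within a factor $e^\varepsilon$ of each other.

Define

$$
\zeta_i=\frac{(1-\delta)p'_{m_i}(\theta)}{p_{m_i}(\theta)}\in[0,1],\qquad\nu_\theta(m_i\mid m_{<i})=\frac{p'_{m_i}(\theta)}{p'_+(\theta)+p'_-(\theta)}\in[q,1-q],
$$

where the second ratio is taken to be $1/2$ if its denominator vanishes. Then $\mathbb E\zeta_i=1-\delta$ and $\mathbb P(m_i\mid\theta,m_{<i})\,\zeta_i\le\nu_\theta(m_i\mid m_{<i})$.

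Multiplying over $i$ gives $\mathbb P(m\mid\theta)\prod_i\zeta_i\le\nu_\theta(m)$. For the event $E$ in the theorem, Step 1 now yields

$$
\mathbb P(E)\le\mathbb E\,\nu_\theta(E)+\mathbb E\Big[1-\prod_i\zeta_i\Big]\le e^{-Nu^2/2}+N\delta .\qquad∎
$$

### A.6 Proof of Theorem 4

**Part 1.** Let $J\in\{-1,1\}^k$ be an optimal labeling of the cells, and let $a_i$ be the guess it assigns to record $i$. Then $\mathrm{Adv}^t=\frac2N\sum_ia_i(b_i-t)$. Put

$$\eta_i=\mathbb E[b_i\mid\theta,b_{<i}],\qquad\eta_i'=\mathbb E[b_i\mid\theta,b_{<i},J].$$

Pinsker's inequality and the chain rule for mutual information give

$$
2\sum_i\mathbb E(\eta_i'-\eta_i)^2\le\sum_iI(b_i;J\mid\theta,b_{<i})=I(b_1,\dots,b_N;J\mid\theta)\le k\ln2.\tag{5}
$$

Consider the Huber function $\chi(x)=|x|+(h-|x|)_+^2/(2h)$. It is convex, it is at least $|x|$, and its derivative is $(1/h)$-Lipschitz. The guess $a_i$ is a function of $(\theta,J)$, and $\mathbb E[\eta_i'\mid\theta,b_{<i}]=\eta_i$. Therefore

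$$
\mathbb E\,a_i(b_i-t)\le\mathbb E\chi(\eta_i'-t)\le\mathbb E\chi(\eta_i-t)+\frac{\mathbb E(\eta_i'-\eta_i)^2}{2h}.
$$

The pair $(\theta,b_{<i})$ can be generated from $Y\sim P_{b_i}$ by drawing the other labels and applying the corresponding kernel. In this coupling, $\eta_i$ is a conditional expectation of $\eta$. Jensen's inequality gives

$$\mathbb E\chi(\eta_i-t)\le\mathbb E\chi(\eta-t)=\mathbb ER+\frac{\mathbb E(h-R)_+^2}{2h}.$$

Sum over $i$ and apply (5).

**Part 2, upper bound.** The minimum defining $h=h(\kappa)$ exists by right-continuity and lies in $[\sqrt\kappa,1]$. Taking the limit from the left gives $h^2\,\mathbb P(R<h)\le\kappa$, so $\mathbb E(h-R)_+^2\le\kappa$. Part 1 then bounds the price by $(1+\frac12\ln2)\kappa/h<1.35\kappa/h$.

**Part 2, lower bound.** Release independent $Y_i\sim P_{b_i}$ for all $i$. This algorithm is $(P_0,P_1)$-private. Given its output, the $b_i$ are independent with means $\eta_i=\mathbb P(b_i=1\mid Y_i)$. Put $R_i=|\eta_i-t|$, and define the *excess* of a cell $C$ to be

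$$\mathbb E\Big[\Big|\sum_{i\in C}(b_i-t)\Big|\ \Big|\ Y\Big]-\sum_{i\in C}R_i.$$

Then $\mathbb E\,\mathrm{Adv}^t-2\mathbb ER$ is $2/N$ times the expected total excess.

We will form up to $k-2\ge k/3$ special cells. The other records go into two cells according to the sign of $\eta_i-t$. These two cells have nonnegative excess by Jensen's inequality. Put $v=t(1-t)/4$.

*Case $h>v/12$.* Make $k-2$ fixed records singletons. Each has expected excess $\Delta$. The price is at least $2\Delta\kappa/3\ge\Delta v\kappa/(18h)$.

*Case $h\le v/12$.* Call a record *close* if $R_i\le h$. A close record has $\eta_i\ge t/2$ and $1-\eta_i\ge(1-t)/2$, so its conditional variance is at least $v$. Put

$$s=\Big\lfloor\frac{v}{64h^2}\Big\rfloor\ge\frac{v}{128h^2}\ge\frac1v .$$

Consider a cell of $s$ close records, and let $\Sigma=\sum_i(b_i-\eta_i)$ over this cell. Given $Y$, its variance $V$ is at least $sv\ge1$. Its fourth moment is at most $V+3V^2\le4V^2$. Hölder's inequality gives $\mathbb E[|\Sigma|\mid Y]\ge V^{3/2}/(4V^2)^{1/2}\ge\sqrt{sv}/2$. Since $sh\le\sqrt{sv}/8$, the excess of the cell is at least

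$$\frac{\sqrt{sv}}2-2sh\ge\frac{\sqrt{sv}}4\ge\frac v{46h}.$$

The number of close records is binomial, with mean at least $k/h^2\ge8$. By Chebyshev's inequality, it is at least $k/(2h^2)\ge ks$ with probability at least $1/2$. On that event we form $k-2$ such cells, and otherwise none. The price is at least

$$\frac2N\cdot\frac12\cdot\frac k3\cdot\frac v{46h}=\frac{v\kappa}{138h}.$$

Since $\Delta\le1$, both cases give the stated bound. Finally, $\Delta=2\,\mathbb E\min\{\eta(1-t),t(1-\eta)\}$. This vanishes only if $\eta\in\{0,1\}$ almost surely, which means that $P_0$ and $P_1$ are mutually singular. ∎

### A.7 Proof of Corollary 1

For the pair in Lemma 4, $\eta$ takes values in $\{0,\eta_-,\eta_+,1\}$ and has atoms at $\eta_\pm$. If $t$ is neither of these two values, $R$ is bounded away from zero and $h(\kappa)=\Theta(1)$. Otherwise $R$ has an atom at zero and $h(\kappa)=\Theta(\kappa^{1/2})$.

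For the Gaussian pair, $\eta$ has a positive continuous density on $(0,1)$. So $\mathbb P(R\le h)=\Theta(h)$ for $0<h\le1$, and $h(\kappa)=\Theta(\kappa^{1/3})$. The table follows from Theorem 4(2).

For $(\varepsilon,\delta)$-DP with $p=t=1/2$, we have $R=1/2$ with probability $\delta$ and $R=\tau/2$ otherwise. The last claim is Theorem 4(1) with $h=\tau/2$. ∎

## B Auxiliary lemmas and theorems

**Lemma 4** (Kairouz et al., 2015). Two laws satisfy the $(\varepsilon,\delta)$ inequalities in both directions if and only if they are the images, under one Markov kernel, of the following laws on four points:

$$
\big(\delta,\ (1-\delta)(1-q),\ (1-\delta)q,\ 0\big)\quad\text{and}\quad\big(0,\ (1-\delta)q,\ (1-\delta)(1-q),\ \delta\big).
$$

**Lemma 5** (Cover and Thomas, 2006, Section 11.1). Take $K$ independent draws from a law $\nu$ on $d$ points. There are at most $(K+1)^d$ possible empirical distributions. Each such distribution $\hat\nu$ occurs with probability between $(K+1)^{-d}e^{-K\,\mathrm{KL}(\hat\nu\|\nu)}$ and $e^{-K\,\mathrm{KL}(\hat\nu\|\nu)}$.
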